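# A Short Proof of the Description of the Sequential Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Weismantel described the convex hull of the solutions of a bounded integer knapsack problem in which each weight divides the next. We give a short, self-contained proof of their theorem, for exactly their family of inequalities. We encode an inequality by a word of zeros and ones, built by repeating one factor per item. Repeating a factor is a linear operation, so interpolating between neighbouring factors writes every nonnegative objective function, together with its optimal value, as a nonnegative combination of the inequalities. The proof needs no exchange argument and no analysis of optimal faces. It also shows that for 0/1 variables, blocks consisting of single items suffice.

**Keywords:** complete description, divisible weights, integer programming, knapsack polytope.

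## 1 Introduction

The subject of this paper is the *sequential knapsack problem*

$$
(SKP)\qquad \max\ \gamma^Tx,\qquad \sum_{i=1}^n a_ix_i\le b,\qquad x_i\in\{0,\dots,s_i\}\quad\text{for } i=1,\dots,n .
$$

The capacity $b$ and the bounds $s_i$ are nonnegative integers. The weights $a_i$ are positive integers, and $a_{i-1}$ divides $a_i$ for $i=2,\dots,n$. We write $\mathcal P_{SKP}$ for the convex hull of the feasible vectors.

Pochet and Weismantel [6, Theorem 4.5] proved that $\mathcal P_{SKP}$ is described by nonnegativity and a family of recursively defined inequalities $K(W,\mathcal B,\pi)$. These are indexed by a set $W$ of items, a partition $\mathcal B$ of $W$ into blocks, and an order $\pi$ of the blocks. Our main result is a simpler proof of this theorem, which appears below as Theorem 4.3.

For unbounded variables, Marcotte [5] solved the optimization problem and Pochet and Wolsey [7] described the polyhedron. Algorithms for bounded variables are due to Hartmann and Olmstead [2] and to Verhaegh and Aarts [8]. For knapsack polytopes in general we refer to the survey [3].

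The proof in [6] first merges items of equal profit-to-weight ratio into maximal blocks and shows that this preserves the set of optimal solutions. It then locates all optimal solutions by an exchange argument with four cases. An induction with three auxiliary lemmas shows that a suitable inequality is valid and is tight at all these solutions, and a technique of Lovász [4] gives completeness. Detti [1] follows the same route for several knapsacks. We know of no other proof.

Our argument rests on one observation. The coefficient of a new item is obtained by copying a piece of a word, and copying is linear. A profit that lies between the values of two neighbouring pieces is therefore produced by a convex combination of the two copying steps. This replaces the maximal blocks, the exchange argument, the tightness proof and the appeal to facets. In particular, ties between ratios need no attention.

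The inequalities and their recursion are those of [6], and Lemma 2.3(i) below is a form of [6, Lemma 4.1]. Bundling light items, in order of value, into groups of the next weight is a known algorithmic device for divisible weights (see [8] and [1, Section 2]). The word built in Lemma 3.1 records such a grouping. As far as we know, the encoding by words and the interpolation argument are new. No result from the knapsack literature is assumed.

Section 2 defines the word inequalities and proves that they are valid. Section 3 shows that they describe $\mathcal P_{SKP}$. Section 4 identifies them with the inequalities $K(W,\mathcal B,\pi)$, which proves the theorem. Section 5 treats 0/1 variables.

We use the following notation. Let $N:=\{1,\dots,n\}$ and $\mathbb N:=\{0,1,2,\dots\}$. The set $X_j(F)$ consists of the integer vectors $(x_1,\dots,x_j)$ with $0\le x_i\le s_i$ and $\sum_{i\le j}a_ix_i\le F$. For a positive integer $f$ we put

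$$
\Gamma(f):=\{F\in\mathbb N:\ F\equiv b \pmod f\}.
$$

By divisibility, $\Gamma(a_1)\supseteq\dots\supseteq\Gamma(a_n)\ni b$.

A *word* is a finite or infinite sequence of real numbers, called letters. Juxtaposition denotes concatenation, $y^k$ stands for $k$ copies of $y$, and $0^\infty$ is the infinite word of zeros. Words of equal length are added and scaled letter by letter. The sum of the letters of a finite word $y$ is $\sigma(y)$, and the sum of the first $F$ letters of a word $w$ is $w(F)$. *Position* $F$ is the gap that follows the first $F$ letters.

## 2 A transformation into words

Cutting an infinite word $w$ at the positions in $\Gamma(f)$ gives

$$
w=p\,y_1y_2y_3\cdots,
$$

where $p$ has length $b \bmod f$ and each $y_t$ has length $f$. We call $y_1,y_2,\dots$ the *$f$-windows* of $w$.

**Definition 2.1.** Let $D_0:=\emptyset$. For $j=1,\dots,n$, let $D_j$ consist of the following pairs $(d,w)$ of a vector $d\in\mathbb R^j$ and an infinite word $w$.

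(S) The *starting pair* $d=(0,\dots,0,a_j)$, $w=0^{\,b\bmod a_j}\,1^{a_js_j}\,0^\infty$.

(R) Every pair obtained from a pair in $D_{j-1}$ by choosing an $a_j$-window $y$ of its word, appending $d_j:=\sigma(y)$ to its vector, and replacing $y$ by $y^{s_j+1}$.

For $(d,w)\in D_n$ we call $d^Tx\le w(b)$ a *word inequality*.

**Example 2.2.** Consider $x_1+2x_2+4x_3\le 9$ with bounds $s=(4,3,2)$. Starting at item 1 gives $d_1=1$ and the word $1111\,0^\infty$, which is cut into 2-windows as $1|11|10|00|\cdots$. Choosing the window $10$ gives $d_2=1$ and the word $1\,11\,(10)^4\,0^\infty$. This word is cut into 4-windows as $1|1110|1010|1000|\cdots$. Choosing $1010$ gives $d_3=2$ and the word $1\,1110\,(1010)^3\,1000\,0^\infty$. Its first nine letters sum to 6, so the inequality is $x_1+x_2+2x_3\le6$. ■

**Lemma 2.3.** Let $(d,w)\in D_j$. Then

(i) the sums of the $a_j$-windows of $w$ form a nonincreasing sequence;

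(ii) $d^Tx\le w(F)$ for all $F\in\Gamma(a_j)$ and all $x\in X_j(F)$.

In particular, every word inequality is valid for $\mathcal P_{SKP}$.

**Proof.** We use induction on $j$. Write $F=(b\bmod a_j)+ta_j$ and note that $x_j\le\min\{t,s_j\}$. For the starting pair, (i) is clear and $w(F)=a_j\min\{t,s_j\}\ge d^Tx$.

Now let $(d,w)$ arise by (R) from a pair with word $w'$. Each $a_j$-window of $w'$ consists of $a_j/a_{j-1}$ consecutive $a_{j-1}$-windows, so the sums of the $a_j$-windows of $w'$ are nonincreasing. Repeating a term in place keeps a sequence nonincreasing, which proves (i).

By induction,

$$
d^Tx\le w'(F-a_jx_j)+d_jx_j .
$$

The right-hand side adds up the first $b\bmod a_j$ letters, the first $t-x_j$ windows of $w'$, and $x_j$ of the $s_j$ inserted windows. Together these are $t$ different windows of $w$. By (i), their sum is at most that of the first $t$ windows of $w$. Hence $d^Tx\le w(F)$. ■

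## 3 Decomposition of objective functions

Let $C_j$ be the set of all finite nonnegative combinations of pairs in $D_j$. Thus $C_0$ contains only the zero pair, made of the empty vector and the word $0^\infty$. Every word occurring in $C_j$ is eventually zero. The next lemma is the core of the proof.

**Lemma 3.1.** Let $c_1,\dots,c_n\ge0$. For every $j\in N$ there is a word $w$ such that

(i) $\big((c_1,\dots,c_j),\,w\big)\in C_j$;

(ii) for every $F\in\Gamma(a_j)$ there is an $x\in X_j(F)$ with $w(F)=\sum_{i\le j}c_ix_i$.

**Proof.** We use induction, beginning at $j=0$ with the word $0^\infty$, for which (ii) holds for all $F\in\mathbb N$. Let $w'$ be the word for $j-1$, put $c':=(c_1,\dots,c_{j-1})$, and cut $w'=p\,y_1y_2\cdots$ into $a_j$-windows. Let $t$ be the least index with $\sigma(y_t)\le c_j$. It exists because $w'$ is eventually zero. For a word $y$ of length $a_j$ define the pair

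$$
\Phi(y):=\Big(\big(c',\sigma(y)\big),\ \ p\,y_1\cdots y_{t-1}\ y^{s_j}\ y_t\,y_{t+1}\cdots\Big).
$$

The map $\Phi$ is affine in $y$.

Rule (R), applied to the window with a fixed index, is a linear map on pairs. It sends $D_{j-1}$ into $D_j$, and hence $C_{j-1}$ into $C_j$. Applying it to $(c',w')$ with the index $t$ shows that $\Phi(y_t)\in C_j$. If $t>1$, the index $t-1$ shows that $\Phi(y_{t-1})\in C_j$.

We now choose $y$ with $\sigma(y)=c_j$ and $\Phi(y)\in C_j$.

- If $t>1$, then $\sigma(y_{t-1})>c_j\ge\sigma(y_t)$. Let $y$ be the convex combination of $y_{t-1}$ and $y_t$ with sum $c_j$. Then $\Phi(y)$ is the same convex combination of $\Phi(y_{t-1})$ and $\Phi(y_t)$.
- If $t=1$, let $y$ arise from $y_1$ by adding $\mu:=(c_j-\sigma(y_1))/a_j\ge0$ to every letter. Then $\Phi(y)$ equals $\Phi(y_1)$ plus $\mu$ times the starting pair of $D_j$.

So the word $w$ of $\Phi(y)$ satisfies (i).

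For $F\in\Gamma(a_j)$, the first $F$ letters of $w$ consist of some number $x_j\in\{0,\dots,s_j\}$ of inserted copies of $y$ and the first $F-a_jx_j$ letters of $w'$. Thus $w(F)=w'(F-a_jx_j)+c_jx_j$ with $F-a_jx_j\in\Gamma(a_j)$, and (ii) follows by induction. ■

**Corollary 3.2.** If $\bar x\ge0$ satisfies all word inequalities, then $\bar x\in\mathcal P_{SKP}$.

**Proof.** Given $\gamma\in\mathbb R^n$, apply Lemma 3.1 with $c_i:=\max\{\gamma_i,0\}$ and $j=n$. By (i), the inequality $c^Tx\le w(b)$ is a nonnegative combination of word inequalities, so $\bar x$ satisfies it. By (ii), $w(b)=c^Tx^*$ for some feasible $x^*$. We may set $x_i^*:=0$ whenever $\gamma_i<0$, as this affects neither feasibility nor $c^Tx^*$. Then

$$
\gamma^T\bar x\le c^T\bar x\le c^Tx^*=\gamma^Tx^* .
$$

Hence no hyperplane separates $\bar x$ from $\mathcal P_{SKP}$. ■

**Example 2.2 continued.** Take $c=(2,3,4)$. Item 1 gives the word $2222\,0^\infty$. Its first two 2-windows have sums 4 and 2, so item 2 inserts three copies of their mean. The first three 4-windows of the result have sums 7, 6 and 2, so item 3 uses the mean of the second and the third. The four combinations of windows give the word inequalities

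$$
\begin{aligned}
x_1+2x_2+4x_3&\le9, &\qquad x_1+x_2+2x_3&\le6,\\
x_1+2x_2+\phantom{4}x_3&\le9, & x_1+x_2+\phantom{2}x_3&\le6 .
\end{aligned}
$$

Half of their sum is $2x_1+3x_2+4x_3\le15$, and the feasible vector $(3,3,0)$ attains this bound. ■

## 4 The convex hull in terms of blocks and permutations

Lemma 2.3 and Corollary 3.2 already give a complete description of $\mathcal P_{SKP}$. It remains to match it with the description in [6], which we now recall.

A set of items $\{i_1<\dots<i_l\}$ is a *block* if $a_{i_h}\le a_{i_1}+\sum_{v<h}a_{i_v}s_{i_v}$ for $h=2,\dots,l$. A *triple* $(W,\mathcal B,\pi)$ consists of a nonempty set $W\subseteq N$, a partition $\mathcal B=\{B_1,\dots,B_m\}$ of $W$ into blocks, and a permutation $\pi$ of $\{1,\dots,m\}$. Block $B_k$ has weight and multiplicity

$$
f_k:=\min_{i\in B_k}a_i,\qquad u_k:=\sum_{i\in B_k}\frac{a_is_i}{f_k},
$$

and the blocks are numbered so that $f_1\le\dots\le f_m$. Let $\rho:=b\bmod f_1$. For $k\ge2$ put

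$$
L_k:=\rho+\sum_{l<k,\ \pi(l)<\pi(k)}f_lu_l .
$$

Let $G_k$ be the largest element of $\Gamma(f_k)$ not exceeding $L_k$, or the least element of $\Gamma(f_k)$ if there is no such element.

Numbers $\delta_k$ and functions $g_k$ on $\Gamma(f_k)$ are defined by $\delta_1:=f_1$ and $g_1(F):=\min\{F-\rho,\ f_1u_1\}$ and, for $k\ge2$ and $F=G_k+tf_k$, by

$$
\delta_k:=g_{k-1}(G_k+f_k)-g_{k-1}(G_k),\qquad
g_k(F):=\begin{cases}
g_{k-1}(F), & t\le0,\\
g_{k-1}(G_k)+t\delta_k, & 1\le t\le u_k,\\
g_{k-1}(F-u_kf_k)+u_k\delta_k, & t>u_k.
\end{cases}
\tag{1}
$$

The inequality of the triple is

$$
K(W,\mathcal B,\pi):\qquad \sum_{k=1}^m\delta_k\sum_{i\in B_k}\frac{a_i}{f_k}\,x_i\ \le\ g_m(b).
$$

This is the inequality of [6] multiplied by $f_1$. Indeed, [6] divides all weights by $f_1$ and replaces a capacity $F$ by $(F-\rho)/f_1$. This substitution takes $b$, $L_k$ and $G_k$ to $\lfloor b/f_1\rfloor$ and to the numbers called $f(\Delta_k)$ and $F_r$ there. The coefficients and right-hand sides of their recursion are then $\delta_k/f_1$ and $g_k/f_1$.

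Recursion (1) is an instance of Definition 2.1. Regard the blocks as the items of a sequential knapsack problem with weights $f_k$, bounds $u_k$ and capacity $b$. Apply (S) to block 1. Then, for $k=2,\dots,m$, apply (R) to the $f_k$-window that begins at position $G_k$. Call the resulting words $w_1,\dots,w_m$.

Step $k$ inserts $u_k$ copies of the chosen window at position $G_k$. The three lines of (1) evaluate a prefix that ends before, within or after these copies. By induction, the window has sum $\delta_k$, and

$$
g_k(F)=w_k(F)\qquad\text{for all }F\in\Gamma(f_k).
\tag{2}
$$

**Lemma 4.1.** Every inequality $K(W,\mathcal B,\pi)$ is valid for $\mathcal P_{SKP}$.

**Proof.** If $x$ is feasible, the numbers $z_k:=\sum_{i\in B_k}a_ix_i/f_k$ are integers with $0\le z_k\le u_k$ and $\sum_kf_kz_k\le b$. Lemma 2.3, applied to the problem whose items are the blocks, and (2) give $\sum_k\delta_kz_k\le w_m(b)=g_m(b)$. ■

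**Lemma 4.2.** Every word inequality is of the form $K(W,\mathcal B,\pi)$.

**Proof.** Call a triple *regular* if $L_k\ge b\bmod f_k$ for all $k\ge2$. In that case $G_k\le L_k<G_k+f_k$. Position $L_k$ therefore splits the window chosen in step $k$ as $\alpha_k\beta_k$, where $\alpha_k$ has length $(L_k-b)\bmod f_k$. Put $v_k:=\beta_k\alpha_k$ and $v_1:=1^{f_1}$. Then $v_k$ has length $f_k$ and sum $\delta_k$. We call $v_k^{u_k}$ *segment $k$*.

Since $(\alpha\beta)^{u+1}=\alpha(\beta\alpha)^u\beta$, step $k$ amounts to inserting segment $k$ at position $L_k$. By induction and the definition of $L_k$,

$$
w_k=0^\rho\ \big(\text{segments }1,\dots,k\text{ in the order }\pi\big)\ 0^\infty .
\tag{3}
$$

The positions that separate these $k+2$ pieces are the *joints* of $w_k$. Note that $L_k$ is a joint of $w_{k-1}$.

We show by induction on $j$ that every $(d,w)\in D_j$ is *represented* by a regular triple with $W\subseteq\{1,\dots,j\}$. By this we mean that $d^Tx$ is the left-hand side of $K(W,\mathcal B,\pi)$ and that $w=w_m$. For $j=n$ the lemma then follows from (2).

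The starting pair is represented by $W=\{j\}$. Now let $(d,w)\in D_{j-1}$ be represented by a regular triple, and apply (R) to the window $y$ between positions $G$ and $G+a_j$. Every $f_k$ divides $a_j$. In particular $G\in\Gamma(f_1)$, so $G\ge\rho$. By (3), one of the following cases applies.

(a) *Some joint $L$ of $w$ satisfies $G\le L<G+a_j$.* Add the block $B_{m+1}:=\{j\}$ and insert it into the order $\pi$ at this joint. The first $m$ steps do not change, and $L_{m+1}=L$, $G_{m+1}=G$. The new triple is regular, and its last step is the given application of (R).

(b) *There is no such joint, and $y$ lies in the final piece $0^\infty$.* Then $d_j=0$ and the word does not change. Keep the triple.

(c) *There is no such joint, and $y$ lies in a segment $v_h^{u_h}$.* This segment is longer than $a_j$, that is, $a_j<\sum_{i\in B_h}a_is_i$. So $B_h\cup\{j\}$ is a block, with weight $f_h$ and multiplicity $u_h':=u_h+a_js_j/f_h$. The window $y$ covers $a_j/f_h$ full periods of the segment. Hence $d_j=\delta_ha_j/f_h$, and (R) turns the segment into $v_h^{u_h'}$. Therefore adding $j$ to $B_h$ represents the new pair, provided the triple stays regular and $v_1,\dots,v_m$ do not change.

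Each $L_k$ grows by $0$ or by $a_js_j$, which is a multiple of $f_k$. This preserves regularity and the lengths of $\alpha_k$ and $\beta_k$. The words $v_1,\dots,v_h$ do not depend on $u_h$. Let $k>h$, and assume that $v_1,\dots,v_{k-1}$ are unchanged. By (3), the word $w_{k-1}$ changes only in the exponent of segment $h$. The words $\alpha_k$ and $\beta_k$ are read off on the two sides of a joint, and each has at most $f_k\le a_j$ letters. But $v_h^{u_h}$ and $v_h^{u_h'}$ have the same first $a_j$ letters and the same last $a_j$ letters. So $\alpha_k$, $\beta_k$ and $v_k$ are unchanged. ■

**Theorem 4.3** (Pochet and Weismantel [6])**.** For every instance of (SKP), the polytope $\mathcal P_{SKP}$ is the solution set of the system

$$
\begin{array}{ll}
x_i\ge0, & \text{for } i=1,\dots,n;\\[2pt]
K(W,\mathcal B,\pi), & \text{for all nonempty } W\subseteq N,\text{ all partitions }\mathcal B=\{B_1,\dots,B_m\}\\
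&\text{of } W\text{ into blocks, and all permutations }\pi\text{ of }\{1,\dots,m\}.
\end{array}
$$

**Proof.** The system is valid by Lemma 4.1. Any solution of it satisfies all word inequalities by Lemma 4.2, and so lies in $\mathcal P_{SKP}$ by Corollary 3.2. ■

## 5 When blocks are needed

The proof shows where blocks with several items come from, and that they never arise for 0/1 variables.

**Corollary 5.1.** If $s_i=1$ for all $i\in N$, then Theorem 4.3 remains true when $\mathcal B$ is restricted to partitions of $W$ into single items.

**Proof.** In the proof of Lemma 4.2, only case (c) enlarges a block, and it requires a segment longer than $a_j$. The segment of a single item $i<j$ has length $a_i\le a_j$. So case (c) never occurs. ■

For general bounds this restriction is not possible.

**Example 2.2 continued.** The inequality $x_1+x_2+2x_3\le6$ defines a facet, because it is tight at the affinely independent feasible vectors $(4,2,0)$, $(3,3,0)$ and $(3,1,1)$. To obtain it from single items we would need $W=N$. The coefficient $\delta_2=1$ forces item 1 to precede item 2 in $\pi$, and then $w_2=1111\,(01)^3\,0^\infty$. The joints of this word are $0$, $4$ and $10$, which give $\delta_3=3$, $3$ and $1$. The window with sum 2 lies between positions 5 and 9, inside the segment of item 2. This is case (c), and the inequality comes from the blocks $\{1\}$ and $\{2,3\}$. ■
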